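\documentclass[letterpaper,11pt]{article}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks

\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\T{\mathbb T}
\def\F{\mathbf F}\def\B{\mathbf B}\def\bb{\mathbf b}\def\e{\mathbf e}
\def\m{\mathbf m}\def\q{\mathbf q}\def\bu{\mathbf u}\def\bv{\mathbf v}
\def\w{\mathbf w}\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}
\def\one{\mathbf 1}\def\ii{\mathrm i}
\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cM{\mathcal M}
\def\cS{\mathcal S}\def\cT{\mathcal T}\def\cX{\mathcal X}
\def\bpi{{\boldsymbol\pi}}\def\btheta{{\boldsymbol\theta}}
\def\bmu{{\boldsymbol\mu}}\def\bbeta{{\boldsymbol\beta}}
\def\bzeta{{\boldsymbol\zeta}}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
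\newtheorem{dfn}{Definition}
\newtheorem{assmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{exmp}{Example}

\title{Equilibrium stability under persistent additive payoff heterogeneity:\\
one half is the sharp common threshold for dynamics\\ with random menus and switching costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study population games in which each agent has a persistent additive payoff type, drawn from a smooth distribution with a finite mean. Under the standard best response dynamic, an equilibrium is stable if a feedback index, computed from the game and the type distribution, is below $1$. We ask how much of this test survives when switching rates depend on payoff gains, so that the dynamic cannot be aggregated. For the class of bounded-rate protocols generated by random menus and switching costs, the answer is exactly one half. The class contains tempered best response dynamics and, for bounded types, the Smith dynamic. An equilibrium with index below $1/2$ is asymptotically stable under every protocol in the class, and a uniform version of this condition gives global convergence. The game need not be potential or contractive. Conversely, for each $\kappa>1/2$ there is a many-player polymatrix game with index at most $\kappa$ whose unique equilibrium is globally stable under the standard best response dynamic but unstable under some protocol in the class. For the Smith dynamic, such a game exists for each $\kappa>2/3$.
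\end{abstract}

\section{Introduction}\label{sec:intro}

Applied models often describe a population by a continuous distribution of additive taste parameters, and judge the stability of an equilibrium by the logit dynamic or another smooth best response dynamic. In those dynamics, an agent draws new tastes at every revision. Ely and Sandholm (2005) justify the practice for persistent tastes: if agents switch to their best responses at a constant rate, the aggregate strategy distribution follows exactly the smooth dynamic. Sandholm (2007) uses this to study the purified equilibria of Harsanyi (1973). The justification disappears once agents with more to gain switch sooner. Then the motion of the aggregate depends on which types play which strategies, and the state is infinite dimensional.

Zusai (2019) builds a general framework for such \emph{nonaggregable} dynamics, and shows that in potential games the stable equilibria are common to all admissible protocols, although basins of attraction are not (Zusai, 2018b). Outside potential games, the main stability results that hold across protocols require self-defeating externalities, globally or locally (Hofbauer and Sandholm, 2009; Sandholm, 2010).\footnote{Games with this property are called stable or contractive. Fox and Shamma (2013) identify the matching property of dynamics, $\delta$-passivity. Zusai (2020) unifies the Lyapunov functions as net gains from switching and allows finitely many types.} These results give no credit to heterogeneity. Yet dispersion of tastes is what stabilizes the smooth dynamic in games with positive feedback. In the language of control theory, smooth best response dynamics can have a \emph{surplus} of $\delta$-passivity, whereas homogeneous pairwise comparison dynamics with three or more strategies have none (see Arcak and Martins, 2021, Remark 6). This leaves two questions. Does persistent heterogeneity stabilize equilibrium whatever the protocol? If so, does it stabilize as much as the aggregate model says?

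In this paper, we answer the first question positively and the second negatively, and we find the exact size of the gap. We consider additive payoff types with a smooth distribution (Assumption \ref{ass:type}), and protocols in which an agent picks the best strategy from a random menu subject to a random switching cost (Definition \ref{dfn:menu}). Each equilibrium has a \emph{feedback index} $\Lambda^*$, which measures positive payoff externalities against the dispersion of types (Definition \ref{dfn:index}). The aggregate model guarantees stability when $\Lambda^*<1$. We prove that $\Lambda^*<1/2$ guarantees asymptotic stability of the whole type-conditional strategy distribution under \emph{every} such protocol (Theorem \ref{thm:local}). A uniform version of the condition gives global convergence (Theorem \ref{thm:global}). The conditions involve only the symmetric part of the payoff derivative, so the cyclic part of the game may be arbitrarily strong.

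We then show that $1/2$ cannot be raised. For each $\kappa>1/2$ there is a polymatrix game with two strategies per player and with index at most $\kappa$, whose equilibrium attracts every trajectory of the standard best response dynamic but is unstable when switching rates are a suitable power of payoff gains (Theorem \ref{thm:unstable}). All populations in this game have the same type distribution and the same protocol. For the Smith dynamic, any $\kappa>2/3$ will do. So, outside potential games, nonaggregability changes which equilibria are stable. Our games have many populations and are obtained by an existence argument.

The Lyapunov function in the positive results is the known gain function of Hofbauer and Sandholm (2009) and Zusai (2020). The new ingredient is an inequality: when types have a bounded density, this function dissipates at least quadratically in the aggregate velocity, with a constant that does not depend on the protocol. For the negative result, we find a payoff signal that nearly attains the constant, and then build a static game that generates this signal as its own feedback.\footnote{Building a destabilizing feedback from a signal that violates an inequality is the usual approach to converse passivity theorems; see Khong and van der Schaft (2018). Here the feedback must be a constant matrix, which calls for the additional steps described in Remark \ref{rmk:loop}.}

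The next section sets up the games, the index and the dynamics. Section \ref{sec:stable} presents the stability theorems and Section \ref{sec:unstable} the converse. In Section \ref{sec:ext}, we allow protocols to differ within a population and payoffs to be weighted across populations. Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{The base model}\label{sec:model}
\subsection{Heterogeneous population games}

We use a multi-population version of the additively separable aggregate games in Zusai (2019). There are populations $p=1,\dots,P$, each of unit mass. Population $p$ has a finite set $\cS^p$ of at least two strategies. Let $\cS$ be the disjoint union of these sets, and write $i\sim j$ if $i$ and $j$ are distinct strategies of the same population. Sums over $i\sim j$ run over ordered pairs.

Each agent of population $p$ has a permanent type $\btheta^p\in\R^{\cS^p}$. We write $\btheta=(\btheta^p)_p\in\R^\cS$, and use $\P$ and $\E$ for the product of the type distributions. The state is a \textbf{conditional strategy distribution} $\x=(x_i)_{i\in\cS}$, where the measurable function $x_i(\btheta^p)$ gives the share of type-$\btheta^p$ agents who play $i\in\cS^p$. The set $\cX$ of states carries the variational distance $\|\x-\x'\|=\E\sum_i|x_i-x_i'|$. The \textbf{aggregate} $\bar\x=\E\x$ lies in the product of simplices $\Delta$. Payoffs are
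\[
\y=\F(\bar\x)+\btheta ,
\]
where the common payoff function $\F$ is continuously differentiable on a neighborhood of $\Delta$.

Let $b_i(\y)=1$ if $y_i>y_j$ for all $j\sim i$, and $b_i(\y)=0$ otherwise. The aggregate best response to a common payoff vector $\bpi$ is $\B(\bpi)=\E\,\bb(\bpi+\btheta)$.

\begin{assmp}[Smooth type distribution]\label{ass:type}
We have $\E|\btheta|<\infty$, the difference $\theta_j-\theta_i$ has no atoms for $i\sim j$, and $\B$ has a bounded and continuous derivative.
\end{assmp}

The logit and nondegenerate probit models satisfy this assumption, which we maintain throughout. A state $\x^*$ is an \textbf{equilibrium} if $\x^*(\btheta)=\bb(\F(\bar\x^*)+\btheta)$ almost surely. Equilibria correspond one to one to fixed points of $\B\circ\F$, so they exist by Brouwer's theorem.

For weights $c_{ij}=c_{ji}\ge0$, let $L_c$ be the symmetric matrix with
\[
\q\cdot L_c\q=\tfrac12\sum_{i\sim j}c_{ij}(q_j-q_i)^2 .
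\]
The function $\B$ is the gradient of $W(\bpi)=\E\sum_p\max_{i\in\cS^p}(\bpi+\btheta)_i$, and its components sum to one in each population. Hence
\[
H(\bpi):=D\B(\bpi)=L_{h(\bpi)},\qquad\text{where } h_{ij}:=-\partial_iB_j\ge0 .
\]
The number $h_{ij}(\bpi)$ is the density of agents on the margin between $i$ and $j$. Let $\bar h_{ij}=\sup_\bpi h_{ij}(\bpi)$ and $\bar H=L_{\bar h}$. By Lemma \ref{lem:density} in Appendix \ref{apdx:model}, $\bar h_{ij}$ is the essential supremum of the density of $\theta_j-\theta_i$.

\begin{dfn}[Feedback index]\label{dfn:index}
For $H=L_c$ and a square matrix $A$ of the same size, let $\Lambda(H,A)\ge0$ be the largest eigenvalue of $\frac12H^{1/2}(A+A^\top)H^{1/2}$. Equivalently, it is the least $\kappa\ge0$ such that
\begin{equation}\label{eq:index}
(H\q)\cdot A(H\q)\le\kappa\,\q\cdot H\q\qquad\text{for all }\q .
\end{equation}
The \textbf{feedback index} of an equilibrium $\x^*$ and the \textbf{uniform feedback index} of the game are
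\[
\Lambda^*=\Lambda\big(H(\F(\bar\x^*)),D\F(\bar\x^*)\big),\qquad
\bar\Lambda=\max_{\bar\x\in\Delta}\Lambda\big(\bar H,D\F(\bar\x)\big).
\]
\end{dfn}

We have $\Lambda^*\le\bar\Lambda$ by Lemma \ref{lem:index}. Both indices are zero in a contractive game, and multiplying all types by $\sigma>0$ divides $\bar\Lambda$ by $\sigma$.

\subsection{Evolutionary dynamics}

A revision protocol gives the rate $\rho_{ij}(\y)$ at which an agent with payoff vector $\y$ switches from $i$ to $j$. It defines the \textbf{heterogeneous dynamic}
\begin{equation}\label{eq:dyn}
\dot\x(\btheta)=\sum_{i\sim j}x_i(\btheta)\,\rho_{ij}\big(\F(\bar\x)+\btheta\big)(\e_j-\e_i),
\end{equation}
where $\e_i$ is the $i$-th unit vector. Following the cost-benefit approach of Zusai (2020), we let a revising agent receive a random menu $\cC$ and a random switching cost. The agent moves to the best strategy on the menu if the gain exceeds the cost. Below, $Q_\cC(z)$ is the arrival rate of opportunities with menu $\cC$ at which a gain $z$ is enough for a switch.

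\begin{dfn}[Menu protocols]\label{dfn:menu}
A \textbf{menu protocol} assigns to each nonempty $\cC\subset\cS^p$ of each population a bounded nondecreasing function $Q_\cC:\R\to\R_+$ that vanishes on $(-\infty,0]$. Its switching rates are
\[
\rho_{ij}(\y)=\sum_{\cC\ni j}Q_\cC(y_j-y_i)\,\one\{y_j>y_k\text{ for all }k\in\cC\setminus\{j\}\}.
\]
We require $\bar Q_j(z):=\sum_{\cC\ni j}Q_\cC(z)>0$ for every $j$ and every $z>0$.
\end{dfn}

Under a menu protocol, \eqref{eq:dyn} has a unique solution from each initial state (Lemma \ref{lem:exist}). Stability always refers to the distance $\|\cdot\|$.\footnote{The weak topology on joint distributions of types and strategies gives the same neighborhoods of an equilibrium. Indeed $\|\x-\x^*\|=2\E\sum_ix_i(1-x_i^*)$, and $x^*_i$ is continuous at almost every type.}

\subsubsection*{Examples of evolutionary dynamics}

\begin{exmp}
If only singleton menus occur, then $\rho_{ij}(\y)=\bar Q_j(y_j-y_i)$. This is a monotone impartial \textbf{pairwise comparison dynamic}. The \textbf{power-$\alpha$ dynamic} has $\rho_{ij}(\y)=[y_j-y_i]_+^\alpha$, and $\alpha=1$ gives the \textbf{Smith dynamic} (Smith, 1984). When types are bounded, these are menu protocols, since we may cap the rates beyond the largest possible payoff difference.
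\end{exmp}

\begin{exmp}
If only the full menu occurs, we obtain a \textbf{tempered best response dynamic} (Zusai, 2018a). With $Q_{\cS^p}(z)=\one\{z>0\}$, it is the \textbf{standard best response dynamic (BRD)}. Taking expectations in \eqref{eq:dyn} then gives the equation of Ely and Sandholm (2005),
\begin{equation}\label{eq:agg}
\dot{\bar\x}=\B(\F(\bar\x))-\bar\x .
\end{equation}
By Lemma \ref{lem:index}, a rest point of \eqref{eq:agg} is linearly stable if $\Lambda^*<1$.
\end{exmp}

\section{Equilibrium stability below one half}\label{sec:stable}

The agents who react to a small change in payoffs are nearly indifferent. Under the Smith dynamic their switching rates are therefore nearly zero, and no linearization with a spectral gap is available. Nevertheless, a finite-dimensional test gives stability under all menu protocols at once.

\begin{thm}[Local stability]\label{thm:local}
Under Assumption \ref{ass:type}, an equilibrium with $\Lambda^*<1/2$ is asymptotically stable under every menu protocol.
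\end{thm}

\begin{thm}[Global stability]\label{thm:global}
Under Assumption \ref{ass:type}, a game with $\bar\Lambda<1/2$ has a unique equilibrium, and it is globally asymptotically stable under every menu protocol.
\end{thm}

In particular, every game becomes globally stable under all menu protocols once types are multiplied by any $\sigma>2\bar\Lambda$. The same $\sigma$ still works after we add to $\F$ an arbitrarily large contractive game, such as a two-player zero-sum game.

\begin{exmp}[Logit types]
Consider one population with $S$ strategies and independent Gumbel types of scale $\eta$, so that $\B$ is the logit choice function with noise level $\eta$. The condition of Theorem \ref{thm:local} is
\[
\z\cdot D\F(\bar\x^*)\z<\frac\eta2\sum_i\frac{z_i^2}{\bar x_i^*}\qquad\text{for all }\z\ne\mathbf 0\text{ with }\sum_iz_i=0 .
\]
The condition $\Lambda^*<1$ for the logit dynamic is the same with $\eta$ in place of $\eta/2$. Since $\bar h_{ij}=1/(4\eta)$, Theorem \ref{thm:global} asks for $\z\cdot D\F(\bar\x)\z<(2\eta/S)\sum_iz_i^2$ at every $\bar\x$.

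In Rock-Paper-Scissors with a gain $w$ from winning and a loss $l>w$ from losing, the left side equals $\frac12(l-w)\sum_i z_i^2$. This game is neither potential nor contractive. Its symmetric equilibrium is locally stable under all menu protocols if $l-w<3\eta$, and globally so if $l-w<4\eta/3$, however large $w$ is.
\end{exmp}

\begin{rmk}[The source of one half]\label{rmk:half}
Take two strategies and a switching rate $Q$, and let $\Gamma(z)=\int_0^zQ$. An agent who could gain $z$ by switching contributes $\Gamma(z)$ to the gain function, and this contribution vanishes when the agent switches. Suppose that the agents who want to move in a given direction have density $n(z)\le\bar h$ over gains $z$. Their flow is $J=\int nQ\,dz$, and they reduce the gain function at rate $D=\int nQ\Gamma\,dz$. In the variable $s=\Gamma(z)$, these are $J=\int n\,ds$ and $D=\int ns\,ds$. The protocol has disappeared, and $D\ge J^2/(2\bar h)$. Lemma \ref{lem:key} extends this inequality to any number of strategies.
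\end{rmk}

\begin{rmk}[Potential games]
If $\F=\nabla f^0$, then $\Lambda^*<1$ already makes $\x^*$ a strict local maximum of the heterogeneous potential $f(\x)=f^0(\bar\x)+\E\,\btheta\cdot\x$, which is the stability condition of Zusai (2019).\footnote{Let $\bpi^*=\F(\bar\x^*)$, take $c$ slightly above $h(\bpi^*)$, and let $\q$ be the shortest vector with $L_c\q=\bar\x-\bar\x^*$. The inequality $\E\,\btheta\cdot\x\le W(\bpi^*+\q)-(\bpi^*+\q)\cdot\bar\x$ and Taylor's formula give $f(\x)-f(\x^*)\le\frac12(\kappa-1)\,\q\cdot L_c\q$ near $\x^*$, for some $\kappa<1$. When $\q=\mathbf 0$, the first inequality is strict unless $\x=\x^*$.} So the bound $1$ suffices for a special protocol in all games, and for all protocols in special games. One might expect it to suffice in general. The next section shows that it does not.
\end{rmk}

\section{Equilibrium instability above one half}\label{sec:unstable}

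Fix a continuous, even probability density $\varphi\le1$ on $\R$ that has compact support and equals $1$ near zero. A $P\times P$ matrix $A$ with zero diagonal defines a \textbf{binary polymatrix game} as follows. Each population has strategies $0$ and $1$. An agent of population $p$ has a type $\theta$ drawn from $\varphi$, and receives
\[
y^p_0=\theta,\qquad y^p_1=(A\m)_p,\qquad\text{where } m_p=\tfrac12(\bar x^p_1-\bar x^p_0)=\bar x^p_1-\tfrac12 .
\]
This is random matching in a $P$-player normal form game with private payoff types, and it satisfies Assumption \ref{ass:type}. The state $\x^*$ in which exactly the types $\theta<0$ play strategy $1$ is an equilibrium. At $\x^*$ we have $h=\bar h=1$. So, by \eqref{eq:index}, $\Lambda^*=\bar\Lambda$ is the least $\kappa\ge0$ such that $\m\cdot A\m\le\kappa|\m|^2$ for all $\m\in\R^P$, where $|\cdot|$ is the Euclidean norm.

For an integer $\alpha\ge1$, put
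\[
\kappa_\alpha=\frac12+\binom{2\alpha+2}{\alpha+1}^{-1}.
\]
Thus $\kappa_1=2/3$, $\kappa_2=11/20$, and $\kappa_\alpha$ decreases to $1/2$.

\begin{thm}[Instability]\label{thm:unstable}
Let $\alpha\ge1$ be an integer and let $\kappa_\alpha<\kappa<1$. For some number $P$ of populations, there is a binary polymatrix game with $\Lambda^*=\bar\Lambda\le\kappa$ in which the following hold.
\begin{enumerate}[i)]
\item The equilibrium $\x^*$ is unique and is globally asymptotically stable under the standard BRD.
\item Under the power-$\alpha$ dynamic, $\x^*$ is not Lyapunov stable: a nonstationary solution converges to it as $t\to-\infty$.
\end{enumerate}
There is also such a game in which ii) is replaced by the following.
\begin{enumerate}
\item[ii$'$)] The power-$\alpha$ dynamic has nonstationary periodic solutions in every neighborhood of $\x^*$.
\end{enumerate}
\end{thm}

With two strategies, the power-$\alpha$ dynamic is also a tempered BRD. Combining the three theorems gives our main conclusion.

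\begin{cor}[Sharp threshold]\label{cor:sharp}
Consider the largest $\kappa$ such that, in all games satisfying Assumption \ref{ass:type}, $\Lambda^*<\kappa$ implies asymptotic stability under all menu protocols. This number is $1/2$. It remains $1/2$ if only singleton menus, or only full menus, are allowed. For the power-$\alpha$ dynamic alone, with bounded types, the corresponding number lies in $[1/2,\kappa_\alpha]$. The same statements hold for $\bar\Lambda$ and global asymptotic stability.
\end{cor}

\begin{rmk}[The missing half]\label{rmk:pulse}
Suppose that the payoff of strategy $1$ usually equals $0$, but rises to $a>0$ in rare and brief pulses. In a pulse, a few agents of types $\theta\in(0,a)$ switch to strategy $1$ with gain $a-\theta$. Almost all agents of these types want to switch, so the inequality in Remark \ref{rmk:half} is nearly an equality. The agents who switched later return slowly, with gain $\theta$. Under the standard BRD they are spread evenly over $(0,a)$, and the return trip dissipates as much as the outward trip. This supplies the second half. Under a steep protocol, they are concentrated near $\theta=0$, where the return trip dissipates almost nothing. The second term of $\kappa_\alpha$ is the contribution of the return trip.
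\end{rmk}

\begin{rmk}[From a signal to a game]\label{rmk:loop}
The pulse shows that dissipation can be small \emph{in total}. For a linear game with a small index to generate the signal, we need an inequality \emph{at each frequency}. We obtain it by adding populations that transfer power between frequencies with negligible loss, much like the nonlinear reactances of Manley and Rowe (1956). Lemma \ref{lem:convert} shows that every transfer that preserves the total is feasible. Finally, we place phase-shifted copies of all the populations on a ring, so that a constant matrix acts as a filter in time.
\end{rmk}

\section{Extensions}\label{sec:ext}
\subsection{Heterogeneity in revision protocols}

Definition \ref{dfn:menu} already lets protocols differ across populations. Theorems \ref{thm:local} and \ref{thm:global} also hold if each agent is permanently assigned one of finitely many menu protocols, independently of the payoff type. To see this, include the assignment in the type and in $\E$, and define each agent's gain in Appendix \ref{apdx:stable} from that agent's own protocol. By independence, the density bound in Lemma \ref{lem:key} holds conditionally on the assignment. The right side of \eqref{eq:key} does not depend on the protocol, so the lemma follows by averaging. In all other steps, take the worst constant over the finitely many protocols.

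\subsection{Weights on populations}

Multiply the payoffs and types of each population $p$ by a number $\lambda_p>0$, and replace $Q_\cC(z)$ by $Q_\cC(z/\lambda_p)$. This gives another menu protocol with the same trajectories. So it is enough that the condition of Theorem \ref{thm:local} or \ref{thm:global} holds after one such rescaling. This covers, in particular, the weighted contractive games of Arcak and Martins (2021) and, for a given type distribution, all games sufficiently close to one of them in the $C^1$ norm.

\section{Concluding remarks}\label{sec:concl}

An analyst who knows the game and the distribution of persistent additive types, but not which menu protocol the agents follow, can still certify stability from the feedback index. The bound must be $1/2$ instead of $1$, and no larger bound is valid for all games and all these protocols.

Several questions remain. The index gives a sufficient condition and does not classify individual games, and we leave the boundary case $\Lambda^*=1/2$ undecided. For the Smith dynamic alone, we have only located the threshold in $[1/2,2/3]$. Our counterexamples use many populations, and we have not shown that they fill an open set of games; the threshold for a fixed number of strategies and populations may be higher. Imitative and excess payoff dynamics, and types that are not additive, are outside our analysis.

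\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arcak, M., and N. C. Martins (2021). Dissipativity tools for convergence to Nash equilibria in population games. \emph{IEEE Transactions on Control of Network Systems} 8. arXiv:2005.03797.

Ely, J. C., and W. H. Sandholm (2005). Evolution in Bayesian games I: Theory. \emph{Games and Economic Behavior} 53.

Fox, M. J., and J. S. Shamma (2013). Population games, stable games, and passivity. \emph{Games} 4.

Harsanyi, J. C. (1973). Games with randomly disturbed payoffs: A new rationale for mixed-strategy equilibrium points. \emph{International Journal of Game Theory} 2.

Hofbauer, J., and W. H. Sandholm (2009). Stable games and their dynamics. \emph{Journal of Economic Theory} 144.

Khong, S. Z., and A. van der Schaft (2018). On the converse of the passivity and small-gain theorems for input--output maps. \emph{Automatica} 97.

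Manley, J. M., and H. E. Rowe (1956). Some general properties of nonlinear elements, Part I: General energy relations. \emph{Proceedings of the IRE} 44.

Sandholm, W. H. (2007). Evolution in Bayesian games II: Stability of purified equilibria. \emph{Journal of Economic Theory} 136.

Sandholm, W. H. (2010). Local stability under evolutionary game dynamics. \emph{Theoretical Economics} 5.

Smith, M. J. (1984). The stability of a dynamic model of traffic assignment: An application of a method of Lyapunov. \emph{Transportation Science} 18.

Zusai, D. (2018a). Tempered best response dynamics. \emph{International Journal of Game Theory} 47.

Zusai, D. (2018b). Distributional stability and deterministic equilibrium selection under heterogeneous evolutionary dynamics. arXiv:1805.04895.

Zusai, D. (2019). Evolutionary dynamics in heterogeneous populations: A general framework for an arbitrary type distribution. arXiv:1805.04897.

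Zusai, D. (2020). Gains in evolutionary dynamics: A unifying and intuitive approach to linking static and dynamic stability. arXiv:1805.04898.

\endgroup

\appendix
\numberwithin{equation}{section}

\section{Appendix to Section \ref{sec:model}}\label{apdx:model}

Throughout the appendices, $C$ denotes a finite constant whose value may change. For $\y=\bpi+\btheta$, write $z_{ij}=y_j-y_i$, and let $r_i=\max_{j\sim i}[z_{ij}]_+$ be the payoff deficit of strategy $i$.

\begin{lem}\label{lem:index}
The function $\Lambda(H,A)$ is continuous, convex in $A$, and nondecreasing in $H$ in the semidefinite order. Every eigenvalue of $HA$ has real part at most $\Lambda(H,A)$.
\end{lem}

\begin{proof}
Continuity and convexity are properties of the largest eigenvalue. If $H\preceq H'$, then $H^{1/2}=H'^{1/2}V$ for a matrix $V$ of operator norm at most one. Since $\Lambda\ge0$, monotonicity follows. The nonzero eigenvalues of $HA$ are those of $H^{1/2}AH^{1/2}$, and their real parts are bounded by the largest eigenvalue of its symmetric part.
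\end{proof}

\begin{lem}\label{lem:density}
Fix $\bpi$, $i\sim j$ and $\delta>0$. On $(0,\infty)$, the measure $\P(r_i\le\delta,\ z_{ij}\in\cdot\,)$ has a density bounded by $\sup\{h_{ij}(\bpi'):|\bpi'-\bpi|_\infty\le3\delta\}$. Moreover, $\theta_j-\theta_i$ has a density with essential supremum $\bar h_{ij}$. In particular, $\bar h_{ij}>0$.
\end{lem}

\begin{proof}
Since $z_{ij}\le r_i$, it suffices to consider intervals $(a,a']\subset(0,\delta]$. Let $\bpi^s=\bpi+2\delta(\e_i+\e_j)+s\e_i$. The event that $j$ is the unique best strategy at $\bpi^s+\btheta$ shrinks as $s$ grows. If $r_i\le\delta$ and $a<z_{ij}\le a'$, this event occurs for $s=a$ but not for $s=a'$. Therefore
\[
\P(r_i\le\delta,\ a<z_{ij}\le a')\le B_j(\bpi^a)-B_j(\bpi^{a'})=\int_a^{a'}h_{ij}(\bpi^s)\,ds ,
\]
which is the first claim. Letting $\delta\to\infty$ and varying $\bpi$ shows that $\theta_j-\theta_i$ has a density bounded by $\bar h_{ij}$. The reverse bound follows from $B_j(\bpi)-B_j(\bpi+s\e_i)\le\P(0<z_{ij}\le s)$ for $s>0$.
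\end{proof}

\begin{lem}\label{lem:exist}
Under a menu protocol, \eqref{eq:dyn} has a unique solution $(\x_t)_{t\ge0}$ in $\cX$ from every initial state. It is continuously differentiable in $L^1(\P)$.
\end{lem}

\begin{proof}
For a bounded monotone function $\chi$, we have $\int|\chi(z+a)-\chi(z)|\,dz\le2|a|\sup|\chi|$. Each $\rho_{ij}$ is a finite sum of products of such functions of payoff differences, and these differences have bounded densities. Hence
\[
\E|\rho_{ij}(\bpi+\btheta)-\rho_{ij}(\bpi'+\btheta)|\le C|\bpi-\bpi'| ,
\]
and the right side $\bv(\x)$ of \eqref{eq:dyn} is Lipschitz on the closed convex set $\cX\subset L^1(\P)$. As rates are bounded, $\x\mapsto\x+\bv(\x)/\lambda$ maps $\cX$ into itself for large $\lambda$. So Picard iteration for the equivalent equation
\[
\x_t=e^{-\lambda t}\x_0+\int_0^t\lambda e^{-\lambda(t-s)}\big(\x_s+\bv(\x_s)/\lambda\big)\,ds
\]
stays in $\cX$ and converges to the unique solution.
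\end{proof}

\section{Appendix to Section \ref{sec:stable}}\label{apdx:stable}
\subsection{The gain function and its dissipation}

Let $\Gamma_\cC(z)=\int_0^zQ_\cC$ and $\bar\Gamma_j(z)=\int_0^z\bar Q_j$. For $i\in\cS^p$, define
\[
g_i(\y)=\sum_{\cC\subset\cS^p}\Gamma_\cC\Big(\max_{k\in\cC}y_k-y_i\Big).
\]
At a state $\x$, with $\y=\F(\bar\x)+\btheta$, put
\[
G(\x)=\E\sum_ix_ig_i(\y),\qquad
D(\x)=\E\sum_{i\sim j}x_i\rho_{ij}(\y)\bar\Gamma_j(z_{ij}),\qquad
\omega_\delta(\x)=\E\sum_ix_i\one\{r_i>\delta\}.
\]
They are finite since $\E|\btheta|<\infty$. The first lemma is the computation of Hofbauer and Sandholm (2009) and Zusai (2020), carried out for a continuum of types.

\begin{lem}\label{lem:gain}
Along a solution, $G$ is differentiable in time and $\dot G\le\dot{\bar\x}\cdot D\F(\bar\x)\dot{\bar\x}-D(\x)$.
\end{lem}

\begin{proof}
Each $g_i$ is Lipschitz. At any given time, almost every type has no payoff ties and no payoff difference at a jump of some $Q_\cC$. For such a type, $g_i$ is differentiable at $\y$ with gradient $\sum_{j:j\sim i}\rho_{ij}(\y)(\e_j-\e_i)$. The difference quotients of $\x_t$ are uniformly bounded and converge in $L^1$. Dominated convergence therefore gives
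\[
\dot G=\dot{\bar\x}\cdot D\F(\bar\x)\dot{\bar\x}-\E\sum_{i\sim j}x_i\rho_{ij}(\y)\big(g_i(\y)-g_j(\y)\big).
\]
If $\rho_{ij}(\y)>0$, then $z_{ij}>0$. Put $a_\cC=\max_{k\in\cC}y_k-y_j$, which is nonnegative when $j\in\cC$. As each $Q_\cC$ is nonnegative and nondecreasing,
\[
g_i(\y)-g_j(\y)=\sum_\cC\int_{a_\cC}^{a_\cC+z_{ij}}Q_\cC\ \ge\ \sum_{\cC\ni j}\Gamma_\cC(z_{ij})=\bar\Gamma_j(z_{ij}).\qedhere
\]
\end{proof}

If all weights $c_{ij}$ are positive, the range of $L_c$ is the tangent space of $\Delta$. On this space, define a norm by $|\w|_c^2=\q\cdot L_c\q$ for $\w=L_c\q$. By \eqref{eq:index},
\begin{equation}\label{eq:form}
\w\cdot A\w\le\Lambda(L_c,A)\,|\w|_c^2 .
\end{equation}

\begin{lem}[Dissipation inequality]\label{lem:key}
Fix a state $\x$, positive symmetric weights $c$, and sets of types $E_i$. Suppose that for all $i\sim j$ the measure $\P(E_i,\ z_{ij}\in\cdot\,)$ has a density at most $c_{ij}$ on $(0,\infty)$. Then the flow
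\[
\w=\E\sum_{i\sim j}\one_{E_i}\,x_i\rho_{ij}(\y)(\e_j-\e_i)
\]
satisfies $|\w|_c^2\le2D(\x)$.
\end{lem}

\begin{proof}
We have $0\le x_i\rho_{ij}(\y)\le\bar Q_j(z_{ij})$. Hence, for every $\q$,
\begin{align}
\q\cdot\w-D(\x)&\le\sum_{i\sim j}\E\Big[\one_{E_i}\,x_i\rho_{ij}(\y)\big(q_j-q_i-\bar\Gamma_j(z_{ij})\big)\Big]\notag\\
&\le\sum_{i\sim j}c_{ij}\int_0^\infty\bar Q_j(z)\big[q_j-q_i-\bar\Gamma_j(z)\big]_+dz\notag\\
&=\frac12\sum_{i\sim j}c_{ij}[q_j-q_i]_+^2=\frac12\,\q\cdot L_c\q ,\label{eq:key}
\end{align}
where we substituted $s=\bar\Gamma_j(z)$. Choose $\q$ with $L_c\q=\w$. Then $\q\cdot\w=\q\cdot L_c\q=|\w|_c^2$, and the claim follows.
\end{proof}

The state space is not compact, so we give the Lyapunov argument directly.

\begin{lem}\label{lem:lyap}
Let $\x^*$ be an equilibrium and let $U=\{\x\in\cX:\|\x-\x^*\|\le\varepsilon_0\}$, where $0<\varepsilon_0\le\infty$. Suppose that $\bar\x^*$ is the only fixed point of $\B\circ\F$ in $\Delta$ within $\ell^1$-distance $\varepsilon_0$ of $\bar\x^*$. Suppose also that, for some $a>0$, $\dot G\le-aD$ at all states in $U$. Then $\x^*$ is Lyapunov stable, and every solution that stays in $U$ converges to $\x^*$.
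\end{lem}

\begin{proof}
We first show that, along any sequence of states in $U$,
\begin{equation}\label{eq:equiv}
D\to0\quad\Longrightarrow\quad\omega_0\to0\quad\Longleftrightarrow\quad G\to0\quad\Longleftrightarrow\quad\x\to\x^* .
\end{equation}
If $r_i>\delta>0$ and $j$ is the unique best strategy, then $\rho_{ij}=\bar Q_j(r_i)$ and $g_i\ge\bar\Gamma_j(r_i)$. So there is $a_\delta>0$ such that
\begin{equation}\label{eq:lower}
G\ge a_\delta\,\omega_\delta,\qquad D\ge a_\delta\,\omega_\delta .
\end{equation}
Also $\omega_0\le\omega_\delta+C\delta$ by Lemma \ref{lem:density}. Thus each of $G\to0$ and $D\to0$ implies $\omega_0\to0$. Conversely, $g_i\le Cr_i\le C(1+|\btheta|)\one\{r_i>0\}$. As $|\btheta|$ is integrable, $\omega_0\to0$ implies $G\to0$.

Next, $\|\x-\bb(\F(\bar\x)+\cdot)\|=2\omega_0(\x)$, and $\bpi\mapsto\bb(\bpi+\cdot)$ is continuous into $L^1$. So $\x\to\x^*$ implies $\omega_0\to0$. If $\omega_0\to0$, then $\bar\x-\B(\F(\bar\x))\to\mathbf 0$, so every limit point of the aggregates equals $\bar\x^*$. The same identity then gives $\x\to\x^*$. This proves \eqref{eq:equiv}.

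For $0<\varepsilon<\varepsilon_0$, \eqref{eq:equiv} shows that $G$ is bounded away from zero on the sphere $\|\x-\x^*\|=\varepsilon$, and is below that bound near $\x^*$. Since $G$ does not increase in $U$, a solution that starts near $\x^*$ never reaches the sphere. This is Lyapunov stability. If a solution stays in $U$, then $\liminf_{t\to\infty}D(\x_t)=0$, as otherwise $G$ would become negative. By \eqref{eq:equiv}, $G(\x_t)\to0$ along a sequence of times, and hence as $t\to\infty$ by monotonicity. So $\x_t\to\x^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

\begin{proof}
Let $\bpi^*=\F(\bar\x^*)$. By continuity of $\Lambda$, there are symmetric weights $c_{ij}>h_{ij}(\bpi^*)$ and $\kappa\in(0,1/2)$ such that $\Lambda(L_c,D\F(\bar\x))\le\kappa$ for $\bar\x$ near $\bar\x^*$. Fix $\delta>0$ so that $h_{ij}(\bpi')\le c_{ij}$ whenever $|\bpi'-\bpi^*|_\infty\le4\delta$. We consider states so close to $\x^*$ that the bound on $\Lambda$ holds and $|\F(\bar\x)-\bpi^*|_\infty\le\delta$.

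Split $\dot{\bar\x}=\w+\w'$, where $\w$ is the flow in Lemma \ref{lem:key} with $E_i=\{r_i\le\delta\}$. Lemmas \ref{lem:density} and \ref{lem:key} give $|\w|_c^2\le2D$. The remaining flow comes from agents of mass $\omega_\delta$, whose rates are bounded. By \eqref{eq:lower},
\[
|\w'|_c^2\le C\omega_\delta^2\le (C/a_\delta)\,\omega_0D .
\]
Lemma \ref{lem:gain} and \eqref{eq:form} now yield
\[
\dot G\le\kappa\,|\dot{\bar\x}|_c^2-D\le\Big[\kappa\Big(\sqrt2+\sqrt{C\omega_0/a_\delta}\Big)^2-1\Big]D .
\]
As $\x\to\x^*$, we have $\omega_0\to0$, and the bracket tends to $2\kappa-1<0$.

By Lemma \ref{lem:index}, $I-H(\bpi^*)D\F(\bar\x^*)$ is invertible, so $\bar\x^*$ is an isolated fixed point of $\B\circ\F$. Lemma \ref{lem:lyap} with a small $\varepsilon_0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}

\begin{proof}
Let $\bar\x,\bar\x'$ be fixed points of $\B\circ\F$. Then $\bar\x-\bar\x'=\tilde H\tilde A(\bar\x-\bar\x')$, where $\tilde A$ is the average of $D\F$ on the segment between them and $\tilde H\preceq\bar H$ is the average of $H$ on the segment between their payoff vectors. By Lemma \ref{lem:index}, $\Lambda(\tilde H,\tilde A)\le\bar\Lambda<1$, so $1$ is not an eigenvalue of $\tilde H\tilde A$. Hence $\bar\x=\bar\x'$.

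By Lemma \ref{lem:density}, we may apply Lemma \ref{lem:key} with $c=\bar h$ and with each $E_i$ equal to the whole type space. This gives $|\dot{\bar\x}|_{\bar h}^2\le2D$. By Lemma \ref{lem:gain} and \eqref{eq:form}, $\dot G\le-(1-2\bar\Lambda)D$ on all of $\cX$. Apply Lemma \ref{lem:lyap} with $\varepsilon_0=\infty$.
\end{proof}

\section{Appendix to Section \ref{sec:unstable}}\label{apdx:unstable}

Fix $\kappa'\in(\kappa_\alpha,\kappa)$, and put $Q(z)=[z]_+^\alpha$ and $\Gamma(z)=[z]_+^{\alpha+1}/(\alpha+1)$. Let $\T=\R/2\pi\mathbb Z$. We write $\langle\cdot\rangle$ for the average over $\T$ and $\hat u(n)=\langle u(\tau)e^{-\ii n\tau}\rangle$ for Fourier coefficients. Let $\cT_M$ be the set of nonzero real trigonometric polynomials with mean zero and degree at most $M$. Integrals in $\theta$ are over $\R$ unless limits are shown.

\subsection{The response of one population}

Let $u\in C(\T)$ be nonconstant, and let $\varepsilon>0$ and $\gamma\ge0$. For each $\theta\in\R$, consider
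\begin{equation}\label{eq:resp}
\partial_\tau x=\varepsilon\Big[(1-x)\,Q\big(u(\tau)-e^{-\gamma\tau}\theta\big)-x\,Q\big(e^{-\gamma\tau}\theta-u(\tau)\big)\Big].
\end{equation}
Up to a change of time, this describes the share of strategy $1$ among agents of type $\theta$ when its payoff is $e^{\gamma\tau}u(\tau)$.

The equation is linear in $x$ and preserves $[0,1]$. Between times $\tau_0$ and $\tau$, the difference of two solutions is multiplied by
\[
\exp\Big(-\varepsilon\int_{\tau_0}^\tau|u(s)-e^{-\gamma s}\theta|^\alpha ds\Big).
\]
This factor tends to zero as $\tau_0\to-\infty$, since the integrand either is periodic and not identically zero, or tends to infinity. So there is exactly one solution $x(\theta,\tau)\in[0,1]$ defined for all $\tau\in\R$. For each $\tau$, it is continuous in $(\theta,u,\gamma)$. Indeed, we can choose $\tau_0$ to make the factor small for all nearby parameters, and then use continuous dependence on $[\tau_0,\tau]$. Also, $x(\theta,\tau)=\one\{\theta<0\}$ whenever $|\theta|>e^{\gamma\tau}\|u\|_\infty$, because this constant solves \eqref{eq:resp} up to time $\tau$.

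Define the \textbf{response} $\mu=\cM_{\varepsilon,\gamma}[u]$ by
\[
\mu(\tau)=e^{-\gamma\tau}\int\big(x(\theta,\tau)-\one\{\theta<0\}\big)\,d\theta .
\]

\begin{lem}\label{lem:resp}
The operator $\cM_{\varepsilon,\gamma}$ commutes with shifts in $\tau$. The response is $2\pi$-periodic and satisfies
\[
|\mu|\le\|u\|_\infty,\qquad|\mu'|\le\gamma\|u\|_\infty+\varepsilon(2\|u\|_\infty)^{\alpha+1}.
\]
For fixed $\varepsilon$, it depends continuously on $(u,\gamma)$ in the uniform norm, including at $\gamma=0$.
\end{lem}

\begin{proof}
By uniqueness, the solution for the input $u(\cdot+s)$ is $x(e^{\gamma s}\theta,\tau+s)$, whose response is $\mu(\cdot+s)$. Taking $s=2\pi$ gives periodicity. The bounds follow from \eqref{eq:resp}, since only types with $|\theta|\le e^{\gamma\tau}\|u\|_\infty$ contribute. Dominated convergence gives continuity of $\mu(\tau)$ in $(u,\gamma)$ for each $\tau$, and the bound on $\mu'$ makes it uniform in $\tau$.
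\end{proof}

When $\gamma=0$ and $\varepsilon$ is small, each type sees only the time averages of its switching rates. For a bounded measurable $u$ on $\T$ that is not almost everywhere constant, define
\begin{align*}
\xi_u(\theta)&=\frac{\langle Q(u-\theta)\rangle}{\langle|u-\theta|^\alpha\rangle},\\
J_u(q)&=\int\Big[(1-\xi_u(\theta))\,Q(q-\theta)-\xi_u(\theta)\,Q(\theta-q)\Big]d\theta,\\
D_u(q)&=\int\Big[(1-\xi_u(\theta))\,(Q\Gamma)(q-\theta)+\xi_u(\theta)\,(Q\Gamma)(\theta-q)\Big]d\theta .
\end{align*}
They depend only on the distribution of the values of $u$. The function $\xi_u$ is continuous, and equals $1$ below the range of $u$ and $0$ above it. The function $J_u$ is continuously differentiable, and $\langle J_u(u)\rangle=0$ by the definition of $\xi_u$.

Suppose that $u_k\to u$ boundedly and almost everywhere. Then $\xi_{u_k}\to\xi_u$ pointwise, and these functions agree outside a bounded interval. Consequently,
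\begin{equation}\label{eq:cont}
J_{u_k}\to J_u,\qquad J'_{u_k}\to J'_u,\qquad D_{u_k}\to D_u\qquad\text{locally uniformly.}
\end{equation}

\begin{lem}[Averaging]\label{lem:avg}
Let $u\in\cT_M$ and $\mu=\cM_{\varepsilon,0}[u]$. As $\varepsilon\to0$,
\[
\mu'=\varepsilon J_u(u)+O(\varepsilon^2)\ \text{ uniformly on }\T,\qquad
\langle u'\mu'\rangle=\varepsilon^2\langle D_u(u)\rangle+O(\varepsilon^3).
\]
\end{lem}

\begin{proof}
For $\gamma=0$, the solution $x(\theta,\cdot)$ is periodic by uniqueness. Averaging \eqref{eq:resp} gives $\langle x\,|u-\theta|^\alpha\rangle=\langle Q(u-\theta)\rangle$. So $\xi_u(\theta)$ is a weighted time average of $x(\theta,\cdot)$. For $|\theta|\le\|u\|_\infty$, we have $\partial_\tau x=O(\varepsilon)$ and hence $x=\xi_u+O(\varepsilon)$, uniformly. For other $\theta$, we have $x=\xi_u$. Integrating \eqref{eq:resp} over $\theta$ proves the first claim.

The periodic function $\int[(1-x)\Gamma(u-\theta)+x\Gamma(\theta-u)]\,d\theta$ has derivative
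\[
\varepsilon^{-1}u'\mu'-\varepsilon\int\Big[(1-x)(Q\Gamma)(u-\theta)+x\,(Q\Gamma)(\theta-u)\Big]d\theta .
\]
Its average is zero, and the last integral is $D_u(u)+O(\varepsilon)$. This proves the second claim.
\end{proof}

\subsection{A signal with little dissipation}

\begin{lem}[Pulse]\label{lem:pulse}
There is an even, nonzero trigonometric polynomial $u_0$ with mean zero such that
\begin{equation}\label{eq:pulse}
\langle D_{u_0}(u_0)\rangle<\kappa'\,\langle J_{u_0}(u_0)^2\rangle .
\end{equation}
\end{lem}

\begin{proof}
Let $u$ be the indicator of an arc centered at zero that covers a fraction $\delta\in(0,1)$ of $\T$. For $0<\theta<1$, the definition of $\xi_u$ says that the average flows in the two directions have a common value
\[
\psi(\theta)=\delta\,(1-\xi_u(\theta))(1-\theta)^\alpha=(1-\delta)\,\xi_u(\theta)\,\theta^\alpha .
\]
Other types contribute nothing. Hence $J_u(1)=\delta^{-1}\int_0^1\psi$ and $J_u(0)=-(1-\delta)^{-1}\int_0^1\psi$, and
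\[
\langle J_u(u)^2\rangle=\frac{\big(\int_0^1\psi\big)^2}{\delta(1-\delta)},\qquad
\langle D_u(u)\rangle=\int_0^1\psi(\theta)\big[\Gamma(1-\theta)+\Gamma(\theta)\big]d\theta .
\]
As $\delta\to0$, we have $\xi_u\to0$ on $(0,1)$, so $\psi/\delta\to(1-\theta)^\alpha$ boundedly. Thus $\langle D_u(u)\rangle/\langle J_u(u)^2\rangle$ tends to
\[
(\alpha+1)\int_0^1(1-\theta)^\alpha\big[(1-\theta)^{\alpha+1}+\theta^{\alpha+1}\big]d\theta
=\frac12+\frac{((\alpha+1)!)^2}{(2\alpha+2)!}=\kappa_\alpha .
\]
So $u$ satisfies \eqref{eq:pulse} for a small $\delta$. Its Fej\'er means are even trigonometric polynomials that converge to $u$ boundedly and almost everywhere. By \eqref{eq:cont}, one of them is nonconstant and satisfies \eqref{eq:pulse}. Subtracting its mean changes neither side of \eqref{eq:pulse}.
\end{proof}

\subsection{Transfers between frequencies}

For $u\in\cT_M$, let $\hat J_u(n)$ be the $n$-th Fourier coefficient of $\tau\mapsto J_u(u(\tau))$. Define a vector $T(u)\in\R^M$ by
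\[
T_n(u)=\frac1n\re\Big(\ii\,\hat u(n)\,\overline{\hat J_u(n)}\Big),\qquad n=1,\dots,M .
\]

\begin{lem}[Frequency conversion]\label{lem:convert}
For all large $M$, every $d\in\R^M$ with $\sum_nn^2d_n=0$ is a finite nonnegative combination of vectors $T(u)$ with $u\in\cT_M$.
\end{lem}

\begin{proof}
Reversing time in $u$ leaves $J_u$ unchanged and conjugates all Fourier coefficients, so it changes the sign of $T(u)$. The nonnegative combinations therefore form a linear subspace. It suffices to show that if $(n^2k_n)_{n\le M}$ is orthogonal to every $T(u)$, then $k_n$ does not depend on $n$.

Let $K$ be the operator that multiplies the $n$-th Fourier coefficient by $k_{|n|}$. By Parseval's identity, the orthogonality says that
\begin{equation}\label{eq:orth}
\langle J_u(u)\,(Ku)'\rangle=0\qquad\text{for all }u\in\cT_M .
\end{equation}
This also holds for the identity operator, since $J_u(u)u'$ is the derivative of a periodic function. So we may subtract any constant from all $k_n$. We normalize $k_2=0$, and prove that all $k_n$ vanish.

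\emph{Step 1: the averaged flow is nonlinear.} Let $J=J_{\cos}$ and $\xi=\xi_{\cos}$. Differentiating $\alpha+1$ times gives
\[
J^{(\alpha+1)}(q)=\alpha!\,\big(1-\xi(q)+(-1)^\alpha\xi(q)\big).
\]
Since $\xi(1)=0$, this is nonzero near $q=1$. As $\alpha+1\ge2$, the function $J'$ is not constant on $[-1,1]$. Hence $a(\tau):=J'(\cos\tau)$ has $\hat a(\ell)\ne0$ for some $\ell\ge1$. Fix such an $\ell$; it does not depend on $M$.

\emph{Step 2: a recursion.} Fix $2\le\nu\le M$, and put $c(\tau)=\cos\nu\tau$ and $K_\nu=K-k_\nu I$. Let $v\in\cT_M$ contain no frequency divisible by $\nu$, and take $u=c+sv$ with $s\ne0$. Since $K_\nu c=0$, \eqref{eq:orth} gives $\langle J_u(u)(K_\nu v)'\rangle=0$. The function $J_u(c)$ has period $2\pi/\nu$, so it is also orthogonal to $(K_\nu v)'$. Therefore
\[
\Big\langle\frac{J_u(c+sv)-J_u(c)}{s}\,(K_\nu v)'\Big\rangle=0 .
\]
Let $s\to0$. By \eqref{eq:cont} and $J_c=J$, we obtain $\langle a(\nu\tau)\,v\,(K_\nu v)'\rangle=0$. Polarization and complex bilinear extension give
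\[
\big\langle a(\nu\tau)\,\big[v\,(K_\nu w)'+w\,(K_\nu v)'\big]\big\rangle=0
\]
for all complex trigonometric polynomials $v,w$ of degree at most $M$ with no frequency divisible by $\nu$. Take $v=e^{\ii n\tau}$ and $w=e^{-\ii n'\tau}$ with $n'=n+\ell\nu$. The left side becomes $\ii\,\hat a(\ell)\,[n(k_n-k_\nu)-n'(k_{n'}-k_\nu)]$. Hence
\begin{equation}\label{eq:rec}
(n+\ell\nu)\,k_{n+\ell\nu}-n\,k_n=\ell\nu\,k_\nu\qquad\text{whenever }\nu\nmid n\text{ and }1\le n\le M-\ell\nu .
\end{equation}

\emph{Step 3: solving the recursion.} With $\nu=2$, \eqref{eq:rec} shows that $nk_n=k_1$ for all $n\le M$ with $n\equiv1\pmod{2\ell}$. Let $M_0=\lfloor(M-1)/(2\ell)\rfloor$ and $2\le\nu\le M_0$. Applying \eqref{eq:rec} twice, starting from $n=1$, gives
\[
2\ell\nu\,k_\nu=(1+2\ell\nu)\,k_{1+2\ell\nu}-k_1=0 .
\]
So $k_2=\dots=k_{M_0}=0$.

Now let $M$ be so large that $\ell(\lceil\sqrt M\rceil+1)+1\le M_0$, and take any $n\le M$. The numbers $\lceil\sqrt M\rceil$ and $\lceil\sqrt M\rceil+1$ are coprime and their product exceeds $n$. So one of them, say $\nu$, does not divide $n$. Since $k_\nu=0$, \eqref{eq:rec} shows that $n'k_{n'}=nk_n$ for all $n'\in[1,M]$ congruent to $n$ modulo $\ell\nu$. One such $n'$ lies in $[2,\ell\nu+1]\subset[2,M_0]$. Hence $k_n=0$.
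\end{proof}

\begin{lem}\label{lem:family}
There are $M$, $\varepsilon>0$ and $u_1,\dots,u_R\in\cT_M$, not necessarily distinct, whose responses $\mu_a=\cM_{\varepsilon,0}[u_a]$ satisfy
\begin{equation}\label{eq:family}
\sum_{a=1}^R\re\Big(\hat u_a(n)\,\overline{\hat\mu_a(n)}\Big)<\kappa'\sum_{a=1}^R|\hat\mu_a(n)|^2\qquad\text{for each }n=1,\dots,M .
\end{equation}
\end{lem}

\begin{proof}
For $u\in\cT_M$ and $\mu=\cM_{\varepsilon,0}[u]$, define $Z(u,\varepsilon)\in\R^M$ by
\[
Z_n(u,\varepsilon)=\re\big(\hat u(n)\overline{\hat\mu(n)}\big)-\kappa'|\hat\mu(n)|^2 .
\]
Lemma \ref{lem:avg} gives $\hat\mu(n)=\varepsilon\hat J_u(n)/(\ii n)+O(\varepsilon^2)$, and so
\begin{equation}\label{eq:first}
Z(u,\varepsilon)=\varepsilon\,T(u)+O(\varepsilon^2).
\end{equation}

Take $u_0$ from Lemma \ref{lem:pulse}. Since $\langle J_{u_0}(u_0)\rangle=0$, Parseval's identity and \eqref{eq:pulse} let us fix $M$ so large that $u_0\in\cT_M$, Lemma \ref{lem:convert} applies, and
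\begin{equation}\label{eq:trunc}
\langle D_{u_0}(u_0)\rangle-2\kappa'\sum_{n=1}^M|\hat J_{u_0}(n)|^2<0 .
\end{equation}
As $u_0$ is even, $\hat u_0(n)$ and $\hat J_{u_0}(n)$ are real, so $T(u_0)=0$. By \eqref{eq:first}, $\varepsilon^{-2}Z(u_0,\varepsilon)$ converges to some $d\in\R^M$ along a sequence $\varepsilon\to0$. With $\mu=\cM_{\varepsilon,0}[u_0]$, we have
\[
2\sum_{n=1}^Mn^2Z_n(u_0,\varepsilon)=\langle u_0'\mu'\rangle-2\kappa'\sum_{n=1}^Mn^2|\hat\mu(n)|^2 .
\]
By Lemma \ref{lem:avg}, $2\sum_nn^2d_n$ therefore equals the left side of \eqref{eq:trunc}. So $\bar d:=\sum_nn^2d_n/\sum_nn^2$ is negative.

By Lemma \ref{lem:convert}, $(\bar d-d_n)_{n\le M}=\sum_b\lambda_bT(v_b)$ for finitely many $\lambda_b>0$ and $v_b\in\cT_M$. Along our sequence, \eqref{eq:first} gives
\[
\varepsilon^{-2}\Big[Z(u_0,\varepsilon)+\sum_b\varepsilon\lambda_b\,Z(v_b,\varepsilon)\Big]\longrightarrow(\bar d,\dots,\bar d).
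\]
Fix $\varepsilon$ for which every component of the bracket is negative. Replace the weights $\varepsilon\lambda_b$ by nearby positive rationals, and clear denominators. Listing $u_0$ and the $v_b$ with the resulting integer multiplicities gives \eqref{eq:family}.
\end{proof}

\subsection{Closing the loop}

Fix $M$, $\varepsilon$ and $\bu=(u_1,\dots,u_R)$ from Lemma \ref{lem:family}.

\begin{lem}\label{lem:loop}
There is $\gamma_0>0$ with the following property. For each $\gamma\in[0,\gamma_0]$, there are a real $P\times P$ matrix $A$ with zero diagonal and nonconstant functions $U_1,\dots,U_P\in C(\T)$ such that $\m\cdot A\m\le\kappa|\m|^2$ for all $\m$, and
\begin{equation}\label{eq:loop}
U_p=\sum_{p'=1}^PA_{pp'}\,\cM_{\varepsilon,\gamma}[U_{p'}]\qquad\text{for all }p .
\end{equation}
\end{lem}

\begin{proof}
For $\w\in C(\T,\R^R)$ with nonconstant components, write $\bmu=(\cM_{\varepsilon,\gamma}[w_a])_{a\le R}$. Let $\hat\bmu_n,\hat\bu_n\in\mathbb C^R$ be the Fourier coefficients of $\bmu$ and of the fixed function $\bu$, and let $\dagger$ denote the conjugate transpose. At $(\w,\gamma)=(\bu,0)$, the strict inequality \eqref{eq:family} forces $\hat\bmu_n\ne\mathbf 0$. By Lemma \ref{lem:resp}, there are a closed ball $\cB$ around $\bu$ and numbers $\gamma_0,a_0>0$ such that, for all $\w\in\cB$ and $\gamma\le\gamma_0$, the components of $\w$ are nonconstant and
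\[
\re\big(\hat\bu_n^\dagger\hat\bmu_n\big)\le\kappa'|\hat\bmu_n|^2,\qquad|\hat\bmu_n|\ge a_0\qquad\text{for }1\le n\le M .
\]
Fix $\gamma\in[0,\gamma_0]$.

\emph{Step 1: a filter that maps $\bmu$ to $\bu$.} For $\w\in\cB$ and $1\le n\le M$, define the $R\times R$ matrices
\[
Y_n=\frac{\hat\bu_n\hat\bmu_n^\dagger-\hat\bmu_n\hat\bu_n^\dagger}{|\hat\bmu_n|^2}
+\frac{\hat\bu_n^\dagger\hat\bmu_n}{|\hat\bmu_n|^4}\,\hat\bmu_n\hat\bmu_n^\dagger,\qquad Y_{-n}=\overline{Y_n}.
\]
They are bounded and continuous functions of $\w\in\cB$, and $Y_n\hat\bmu_n=\hat\bu_n$. The first term of $Y_n$ is skew-Hermitian, so
\begin{equation}\label{eq:herm}
\re\big(\bzeta^\dagger Y_n\bzeta\big)\le\kappa'|\bzeta|^2\qquad\text{for all }\bzeta\in\mathbb C^R,\ 1\le|n|\le M .
\end{equation}
The matrix function $Y(s)=\sum_{1\le|n|\le M}Y_ne^{\ii ns}$ is real. Since $\bu$ has mean zero and degree at most $M$,
\begin{equation}\label{eq:conv}
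\frac1{2\pi}\int_0^{2\pi}Y(s)\,\bmu(\tau-s)\,ds=\bu(\tau).
\end{equation}

\emph{Step 2: a fixed point.} For an integer $N>2M$, let $s_k=2\pi k/N$ and
\[
\Psi(\w)(\tau)=\frac1N\sum_{k=1}^{N-1}Y(s_k)\,\bmu(\tau-s_k),
\]
where both $Y$ and $\bmu$ depend on $\w$. This is a Riemann sum for \eqref{eq:conv} with one term omitted. By Lemma \ref{lem:resp}, the integrand is bounded and Lipschitz, uniformly over $\cB$. So $\|\Psi(\w)-\bu\|_\infty\le C/N$ with $C$ independent of $\w$ and $N$, and $\Psi$ maps $\cB$ into itself for large $N$. The map $\Psi$ is continuous. Its values are uniformly bounded and uniformly Lipschitz, so they lie in a compact set. By Schauder's theorem, $\Psi$ has a fixed point. From now on, $\w$ is this fixed point, and $Y$ and $\bmu$ are the associated functions.

\emph{Step 3: the matrix.} Index $P=RN$ populations by pairs $(a,k)$ with $1\le a\le R$ and $k\in\mathbb Z/N\mathbb Z$. Put $U_{(a,k)}(\tau)=w_a(\tau+s_k)$. By Lemma \ref{lem:resp}, its response is $\mu_a(\tau+s_k)$. Let $A$ have the $R\times R$ blocks
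\[
A_{kl}=\frac1N\,Y(s_k-s_l)\quad\text{for }k\ne l,\qquad A_{kk}=0 .
\]
Then \eqref{eq:loop} is the equation $\w=\Psi(\w)$ evaluated at the times $\tau+s_k$.

For $\m=(\m_k)_k\in\R^{RN}$, put $\bzeta_n=N^{-1/2}\sum_k\m_ke^{-\ii ns_k}$. Since $N>2M$, Bessel's inequality gives $\sum_{1\le|n|\le M}|\bzeta_n|^2\le|\m|^2$. By \eqref{eq:herm},
\[
\m\cdot A\m=\sum_{1\le|n|\le M}\bzeta_n^\dagger Y_n\bzeta_n-\frac1N\sum_k\m_k\cdot Y(0)\m_k\le\Big(\kappa'+\frac CN\Big)|\m|^2 .
\]
Here $C$ does not depend on $N$, so the right side is at most $\kappa|\m|^2$ for large $N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unstable}}

\begin{proof}
Take $A$ and $U_1,\dots,U_P$ from Lemma \ref{lem:loop}, with $\gamma=\gamma_0$ for claim ii) and $\gamma=0$ for claim ii$'$). The binary polymatrix game defined by $A$ has $\Lambda^*=\bar\Lambda\le\kappa$.

\textbf{i)} Let $\beta(q)=\int_0^q\varphi$. Then $\beta(q)$ has the sign of $q$, and $|\beta(q)|\le|q|$. Put $\q=A\m$ and $\bbeta=(\beta(q_p))_p$. Under the standard BRD, \eqref{eq:agg} reads $\dot\m=\bbeta-\m$, so $\dot\q=A\bbeta-\q$. The function $\Phi(\q)=\sum_p\int_0^{q_p}\beta$ is positive definite and proper, and
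\[
\dot\Phi=\bbeta\cdot A\bbeta-\bbeta\cdot\q\le(\kappa-1)|\bbeta|^2 .
\]
So $\q=\mathbf 0$ is globally asymptotically stable. The best response at time $t$ is within distance $2|\q_t|_1$ of $\x^*$, and the state moves toward it at unit rate. Hence
\[
\|\x_t-\x^*\|\le e^{-t}\|\x_0-\x^*\|+2\int_0^te^{-(t-s)}|\q_s|_1\,ds .
\]
Since $|\q_0|\le C\|\x_0-\x^*\|$, the equilibrium $\x^*$ is globally asymptotically stable. In particular, it is unique.

\textbf{ii) and ii$'$)} Let $x_p(\theta,\tau)$ be the solution of \eqref{eq:resp} for the input $U_p$. Take $\sigma>0$ so small that $\varphi(\theta)=1$ for $|\theta|\le\sigma\max_p\|U_p\|_\infty$. Change time by
\[
\frac{d\tau}{dt}=\frac{(\sigma e^{\gamma\tau})^\alpha}{\varepsilon},\qquad\tau(0)=0 .
\]
This maps $t\in(-\infty,0]$ onto $\tau\in(-\infty,0]$. Define $\x_t$ by letting the share of strategy $1$ among agents of type $\theta$ in population $p$ be $x_p(\theta/\sigma,\tau(t))$.

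For $t\le0$, this share differs from $\one\{\theta<0\}$ only where $|\theta|\le\sigma e^{\gamma\tau}\|U_p\|_\infty$, and $\varphi=1$ there. By the definition of the response and by \eqref{eq:loop},
\[
m_p=\sigma e^{\gamma\tau}\cM_{\varepsilon,\gamma}[U_p](\tau),\qquad
(A\m)_p=\sigma e^{\gamma\tau}U_p(\tau),\qquad
\|\x_t-\x^*\|\le C\sigma e^{\gamma\tau}.
\]
As $Q$ is homogeneous of degree $\alpha$, the switching rates of the power-$\alpha$ dynamic at $\x_t$ are
\[
Q\big(\pm((A\m)_p-\theta)\big)=\frac{d\tau}{dt}\;\varepsilon\,Q\big(\pm(U_p(\tau)-e^{-\gamma\tau}\theta/\sigma)\big).
\]
Comparing with \eqref{eq:resp}, we see that $\x_t$ solves \eqref{eq:dyn} for every type. Rates are bounded on the support of $\varphi$, so it is also a solution in $L^1$.

If $\gamma>0$, then $\x_t\to\x^*$ as $t\to-\infty$. Since $U_p$ is not identically zero, $\x_{t_1}\ne\x^*$ for some $t_1\le0$. So solutions that start arbitrarily close to $\x^*$ reach the fixed state $\x_{t_1}$, and $\x^*$ is not Lyapunov stable. This proves ii).

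If $\gamma=0$, the same formulas hold for all $t\in\R$ and define a periodic solution. It is nonstationary since $U_p$ is nonconstant, and it stays within $C\sigma$ of $\x^*$. The matrix $A$ does not depend on $\sigma$, so letting $\sigma\to0$ proves ii$'$).
\end{proof}

\end{document}
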